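\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\F}{{\bf F}}
\newcommand{\C}{{\bf C}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\bf Perfect Binary Symbol-Pair Codes: The Classification up to Finitely Many Exceptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
Cassuto and Blaum observed that binary Hamming codes of pair-distance $5$ are perfect in the pair metric. In 2022 H. Chen excluded the pair-distance $7$ and asked for the classification of perfect symbol-pair codes. In this paper we solve this problem for binary codes, linear or not, up to finitely many exceptions. We prove that there are only finitely many pairs $(n,r)$ with $3\leq r<n$ for which pair-metric balls of radius $r$ tile $\F_2^n$. Hence, apart from finitely many codes, every nontrivial perfect binary symbol-pair code has pair-distance $5$ and is a perfect single-error-correcting code in the Hamming metric. The proof compares a local limit theorem for the dual distribution of a tiling with the curvature of the zero set of a Lloyd function in many variables. We do not determine the finite exceptional set, and we do not treat nonbinary alphabets.
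\end{abstract}

\section{Introduction}

We write $wt(\x)$ for the Hamming weight of $\x\in\F_2^n$. A code is perfect in the Hamming metric if the Hamming balls of some radius around its codewords partition the space. Over finite fields the parameters of such codes were determined by van Lint and Tiet\"av\"ainen \cite{Lint,Tie}. The main tool is the theorem of Lloyd \cite{Lloyd,Delsarte}, by which a certain polynomial in one variable must have only integral zeros. For arbitrary alphabets Bannai \cite{Bannai} and Best \cite{Best} obtained finiteness and nonexistence theorems from the asymptotic positions of these zeros. For recent work on perfect codes in other association schemes we refer to \cite{EZZ,SWS}.\\

The pair metric of Cassuto and Blaum \cite{CB11} models a storage device which reads two adjacent symbols at a time. Coordinates are indexed cyclically, and
$$wt_2(\x)=|\Gamma(\x)|,\qquad \Gamma(\x)=\{j:(x_j,x_{j+1})\neq(0,0)\}.$$
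The pair-distance of two binary vectors is the pair weight of their sum. We write $d_2(\C)$ and $R_2(\C)$ for the minimum distance and the covering radius of a code $\C$ in this metric. Following \cite{Chen}, $\C$ is a perfect symbol-pair code if
$$R_2(\C)=\left\lfloor\frac{d_2(\C)-1}{2}\right\rfloor.$$
We call $\C\subset\F_2^n$ nontrivial if $1<|\C|<2^n$. Set $B_r=\{\x\in\F_2^n:wt_2(\x)\leq r\}$. For $r<n$ we call $\C$ an {\em $r$-tiling} if the balls ${\bf c}+B_r$, ${\bf c}\in\C$, partition $\F_2^n$. A perfect symbol-pair code is an $r$-tiling with $r=R_2(\C)$.\\

Binary Hamming codes of pair-distance $5$ are perfect symbol-pair codes, see Theorem 19 in \cite{CB11}. Chen \cite{Chen} proved that no perfect symbol-pair code over $\F_q$ has cardinality $q^k$ and pair-distance $7$, and that many cyclic and algebraic-geometric codes are not perfect. He asked for the classification of perfect symbol-pair codes, and in particular whether the pair-distance can be $9$ or more. Johnson, Elias and linear programming bounds for the pair and $b$-symbol metrics can be found in \cite{EGY20,VPS}. We know of no earlier result which bounds the radius of a perfect binary symbol-pair code independently of its length.\\

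In this paper we prove that {\em only finitely many binary codes, of all lengths together, are $r$-tilings with $r\geq3$} (Theorem 5.3). Consequently, with finitely many exceptions, the nontrivial perfect binary symbol-pair codes are exactly the perfect single-error-correcting codes in which no two codewords differ in precisely three consecutive positions (Corollary 5.1). Linearity is never assumed. We know of no exception, but we do not prove that there is none.\\

The difficulty is that the Fourier transform $L(\y)$ of $B_r$ depends on many statistics of $\y$ besides its Hamming weight. So the Lloyd condition $L(\y)=0$ is one equation in many integers, and it does not prescribe the dual weights. We use the shape of the hypersurface $L=0$ instead. In Section 4 we find a point near which this equation reads
$$wt(\y)=x^*-w^2/4+o(1),\qquad x^*\equiv 7/4 \pmod 2,$$
where $w$ is a centered and rescaled count of the equal adjacent coordinates of $\y$. If $wt(\y)$ is even, then $w$ asymptotically avoids the interval $(-\sqrt7,\sqrt7)$. The local limit theorem of Section 3 implies that the even-weight part of the dual distribution cannot have so wide a gap. In Section 5 we combine these facts, and we treat odd radii with $n>r^4$ by a separate moment argument.\\

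Several ingredients have earlier models. Looking at the central zeros of a Lloyd polynomial goes back to \cite{Bannai,Best}. Testing limited independence on functions with compactly supported Fourier transform is in the spirit of \cite{DKN}. Producing such a test function from a Dirichlet eigenfunction is a familiar device in packing problems, see for example \cite{CE}.

\section{Tilings in the pair metric and the Lloyd function}

We first show that tilings are long. The argument is of the Elias-Bassalygo type.\\

{\bf Proposition 2.1.} {\em If $r$ is sufficiently large and $\C\subset\F_2^n$ is an $r$-tiling, then $n\geq r^2/196$.}\\

{\bf Proof.} Suppose that $r<wt_2(\x)\leq2r-3$. Let $\x'$ be $\x$ with all coordinates after the $j$-th replaced by zero. The weight $wt_2(\x')$ grows with $j$ in steps of at most $2$, so we can arrange $wt_2(\x')\in\{r-1,r\}$. The sets $\Gamma(\x')$ and $\Gamma(\x+\x')$ have union $\Gamma(\x)$ and at most two common elements. Thus $wt_2(\x+\x')\leq r$. Hence $B_{2r-3}\subset B_r+B_r$, and $n\geq d_2(\C)\geq2r-2$.

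Set $\lambda=n/r$. If $\lambda\leq2.5$, then $d_2(\C)\geq0.8n-2$, and the quaternary Plotkin bound for the vectors of pairs gives $|\C|=O(1)$. The pair weight of a random vector has mean $3n/4$ and variance $O(n)$, while $r\leq n/2+1$. So $|B_r|=o(2^n)$, which contradicts $|\C||B_r|=2^n$.

Hence $\lambda>2.5$. Changing a zero of a vector in $B_j$ to a one gives a vector in $B_{j+2}$. Double counting gives $|B_{j+2}|/|B_j|\geq(n-j)/(j+2)\geq0.55\lambda$ for $j\leq r+18$. The average number of codewords within distance $r+20$ of a vector is therefore
$$|B_{r+20}|/|B_r|\geq(0.55\lambda)^{10}>3\lambda+1.$$
So there are a vector $\x$ and $m=\lceil2\lambda\rceil\leq3\lambda$ codewords ${\bf c}$ with $r<wt_2(\x+{\bf c})\leq r+20$. Any two of the sets $\Gamma(\x+{\bf c})$ have a union of size at least $2r-2$, hence at most $42$ common elements. Then $n\geq mr-21m^2\geq2n-189n^2/r^2$, and the conclusion follows.\\

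Set $\chi_{\x}(\y)=(-1)^{\x\cdot\y}$ and write functions on $\F_2^n$ as $f=\sum_{\x}\widehat f(\x)\chi_{\x}$. We identify $\x$ with its support, and the pair weight of $\chi_{\x}$ means $wt_2(\x)$. The symbols $\E$ and $\|\cdot\|_p$ refer to the uniform distribution. Let $V$ be the span of the $\chi_{\x}$ with $\x\in B_r$. The {\em Lloyd function} and the {\em dual distribution} of an $r$-tiling $\C$ are
$$L=\sum_{\x\in B_r}\chi_{\x},\qquad \mu(\y)=\frac1{2^n|\C|}\Big(\sum_{{\bf c}\in\C}\chi_{\bf c}(\y)\Big)^2 .$$
By the Parseval identity $\mu$ is a probability distribution.\\

{\bf Proposition 2.2.} {\em Let $\C$ be an $r$-tiling.

1) We have $\mu({\bf 0})=1/|B_r|$, and $L(\y)=0$ whenever $\y\neq{\bf 0}$ and $\mu(\y)>0$.

2) If $f,g\in V$, then $\E_\mu[f\overline g]=\E[f\overline g]$.

3) If $f,g\in V$ and ${\bf e}\in\F_2^n$, then
$$|\E_\mu[\chi_{\bf e}fg]|\leq\max_\pi\sum_{\x}|\widehat f(\x)|\,|\widehat g(\pi\x)|,$$
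where $\pi$ runs over the permutations of $\F_2^n$.}\\

{\bf Proof.} Part 1) is the Fourier transform of the identity $1_{\C}*1_{B_r}=1$. Expanding the square in the definition of $\mu$ gives
\begin{equation}\label{auto}
\E_\mu\chi_{\x}=\frac{|\{{\bf c}\in\C:{\bf c}+\x\in\C\}|}{|\C|}.
\end{equation}
This vanishes for nonzero $\x\in B_r+B_r$, which gives 2). By (\ref{auto}), $\E_\mu[\chi_{\bf e}fg]$ is the average over ${\bf c}\in\C$ of the sum of $\widehat f(\x)\widehat g(\x')$ over $\x,\x'\in B_r$ with ${\bf c}+{\bf e}+\x+\x'\in\C$. For fixed ${\bf c}$, each of $\x$ and $\x'$ determines the other. This gives 3).\\

Set $u_j=(-1)^{y_j}$. We write $[z^r]$ for the coefficient of $z^r$.\\

{\bf Proposition 2.3.} {\em There are rational multilinear polynomials $\varphi_k$ in $k-1$ variables, $k\geq2$, independent of $n$ and $r$, such that for $r<n$
\begin{equation}\label{lloyd}
L=[z^r]\exp\sum_{k=1}^r\Big(\Phi_k+\frac1k\Big)z^k,\qquad \Phi_1=0,\quad \Phi_k=\sum_{j=1}^n\varphi_k(u_j,\ldots,u_{j-k+2}).
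\end{equation}
We have $|\varphi_k|\leq4^k$ on $\{\pm1\}^{k-1}$, and the product of all variables has coefficient $1$ in $\varphi_k$. Moreover $\Phi_2=\sum u_j$ and $\Phi_3=\sum u_ju_{j-1}$. The constant terms $m_k$ of $\varphi_k$ satisfy $m_2=m_3=m_5=0$ and $m_4=-1/2$.}\\

{\bf Proof.} We have
$$\sum_{\x}z^{wt_2(\x)}\chi_{\x}=\operatorname{tr}(T_1\cdots T_n),\qquad T_j=\begin{pmatrix}1&zu_j\\ z&zu_j\end{pmatrix}.$$
For $|z|\leq1/4$ the map $v\mapsto zu_j(1+v)/(1+zv)$ is a contraction of the disc $|v|\leq1/2$. So there is a unique $n$-periodic sequence $v_j(z)$ in this disc with
$$v_j=zu_j\frac{1+v_{j-1}}{1+zv_{j-1}},$$
and it is analytic in $z$. Since $(1,v_{j-1})T_j=(1+zv_{j-1})(1,v_j)$, the number $\Lambda=\prod_j(1+zv_j)$ is an eigenvalue of $T_1\cdots T_n$. The determinant is $O(z^n)$, so the trace is $\Lambda+O(z^n)$. Hence $L=[z^r]\Lambda/(1-z)$.

By induction on $k$, the coefficient $[z^k]v_j$ is $u_j$ times a fixed polynomial in $u_{j-1},\ldots,u_{j-k+1}$, and $u_{j-k+1}$ occurs only in the term $u_j\cdots u_{j-k+1}$, which has coefficient $1$. Let $\varphi_k$ be $[z^k]\log(1+zv_j)$, reduced by the relations $u^2=1$. This gives (\ref{lloyd}), and the bound on $\varphi_k$ is the Cauchy estimate. Finally $v_j=zu_j(1+zu_{j-1})+O(z^3)$, so that
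$$\log(1+zv_j)=zv_j-\tfrac12z^4-z^5u_{j-1}+O(z^6).$$
The coefficients of $v_j$ have no constant term, and the remaining assertions follow.

\section{The local limit theorem for the dual distribution}

In Sections 3 and 4 we consider a sequence of $r$-tilings with $r\to\infty$. All statements are for sufficiently large $r$. The letters $c$ and $K$ denote positive constants, independent of $r$, which may change from line to line. Set
$$N=\frac r2,\qquad h=N^{-1/2},\qquad \rho=\Big(\frac Nn\Big)^{1/4},\qquad \kappa=\frac{\rho^2}h=\frac N{\sqrt n}.$$
Proposition 2.1 gives $\kappa\leq7$. Thus $h$ and $\rho$ tend to zero. We often use $\sqrt n\,h=\rho^{-2}$.

Write $\Phi_k=nm_k+\sqrt nX_k$, set $m_1=0$, and let $X=(X_2,\ldots,X_7)$. In particular
\begin{equation}\label{weight}
wt(\y)=\tfrac12\big(n-\sqrt nX_2(\y)\big).
\end{equation}
Each character occurring in $X_k$ is supported in $k-1$ consecutive positions, so it has pair weight at most $k$. For $\tau=(\tau_2,\ldots,\tau_7)\in{\bf R}^6$ and $H=\tau\cdot X$ set
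$$Q(\tau)=\sum_{\x}\widehat H(\x)^2,\qquad W(\tau)=\sum_{\x}wt_2(\x)\widehat H(\x)^2 .$$
These quadratic forms do not depend on $n$. They are positive definite, because a product of $k-1$ consecutive $u_j$ occurs in $X_k$ and in no earlier coordinate of $X$. We have
\begin{equation}\label{W}
W(\tau_2,\tau_3,0,0,0,0)=2\tau_2^2+3\tau_3^2.
\end{equation}
The {\em spectral sample} of $g=e^{iH}$ is the random vector $S$ with $\Pr[S=\x]=|\widehat g(\x)|^2$. Its distribution is invariant under cyclic shifts.\\

{\bf Proposition 3.1.} {\em The restrictions of $S$ to sets of positions at mutual cyclic distances at least $11$ are independent. If $W(\tau)\leq7N$ and $|I|\leq1000$, then uniformly}
$$\Pr[S\cap I\neq\emptyset]=(1+o(1))\sum_{\x\cap I\neq\emptyset}\widehat H(\x)^2 .$$

{\bf Proof.} The mean of $(-1)^{{\bf a}\cdot S}$ equals $\E\exp\big(i(H(\y+{\bf a})-H(\y))\big)$. The difference $H(\y+{\bf a})-H(\y)$ depends only on coordinates within distance $5$ of the support of ${\bf a}$. It is additive over vectors ${\bf a}$ whose supports are at distances at least $11$. So the mean factorizes, which proves the independence.

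Let $\y'$ be obtained from a uniform $\y$ by resampling the coordinates in $I$. The probability in question is $\frac12\E|g(\y)-g(\y')|^2$, and the sum is $\frac12\E|H(\y)-H(\y')|^2$. Since $|H(\y)-H(\y')|=O(|\tau|/\sqrt n)=O(\rho^2)$, the conclusion follows.\\

Let $\Pi$ be the orthogonal projection, for the uniform distribution, onto the span of the characters of pair weight at most $r-7$.\\

{\bf Proposition 3.2.} {\em If $W(\tau)\leq1.9N$ and $g=e^{i\tau\cdot X}$, then $\|g-\Pi g\|_{L^2(\mu)}\leq Ke^{-cr}$.}\\

{\bf Proof.} Let $g_s=e^{isH}$ for $0\leq s\leq1$, and let $S$ be its spectral sample. The weight $wt_2(S)$ is the sum of the indicators of the events $S\cap\{j,j+1\}\neq\emptyset$. By Proposition 3.1 its mean is at most $0.96r$. After omitting at most $11$ indicators, the others split into $12$ equally large families, each consisting of independent variables. The Chernoff bound gives $\Pr[wt_2(S)>r-14]\leq Ke^{-cr}$. Thus the part $b_s$ of $g_s$ with pair weights in $(r-14,r]$ satisfies $\|b_s\|_2\leq Ke^{-cr}$.

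Multiplication by $H$ changes pair weights by at most $7$. Therefore
$$R_s:=\Big(\frac d{ds}-iH\Big)\Pi g_s=i(\Pi H-H\Pi)g_s=i(\Pi H-H\Pi)b_s\in V.$$
The Bonami inequality \cite{Bonami} states that $\|f\|_p\leq(p-1)^{d/2}\|f\|_2$ for $p\geq2$ and $f$ of degree at most $d$ in the $u_j$. For $f\in V$ it gives
$$\|Hf\|_2\leq\|H\|_{2r}\|f\|_{2r/(r-1)}\leq Kr^4\|f\|_2 .$$
By Proposition 2.2, $\|R_s\|_{L^2(\mu)}=\|R_s\|_2\leq Ke^{-cr}$. The conclusion follows from the identity $e^{-iH}\Pi g-1=\int_0^1e^{-isH}R_s\,ds$.\\

The next bound allows multiplication by an arbitrary character. We split $e^{iH}$ into two unequal factors, whose spectra are spread over sets of very different sizes and so cannot be matched by a permutation.\\

{\bf Theorem 3.1.} {\em For all ${\bf e}\in\F_2^n$ and all $\tau$ with $W(\tau)\leq7N$,}
$$|\E_\mu[\chi_{\bf e}e^{i\tau\cdot X}]|\leq Ke^{-c|\tau|^2}.$$

{\bf Proof.} Write $Q=Q(\tau)$, so $Q=O(r)=o(n)$. We may assume $Q\geq200$. Set $g=e^{0.52iH}$ and $g'=e^{0.48iH}$, with spectral samples $S$ and $S'$. Since $0.52^2\cdot7<1.9$, Propositions 3.2 and 2.2 give
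\begin{equation}\label{match}
|\E_\mu[\chi_{\bf e}gg']|\leq Ke^{-cr}+\max_\pi\sum_{\x}|\widehat g(\x)|\,|\widehat{g'}(\pi\x)|.
\end{equation}
For an interval $I$ of length $l\leq1000$, shift invariance shows that $\sum_{\x\cap I\neq\emptyset}\widehat H(\x)^2$ lies between $lQ/n$ and $(l+5)Q/n$. Divide the positions into $\lfloor n/1000\rfloor$ consecutive blocks of length $1000$ and at most one shorter block. Call the first $980$ positions of a full block its core.

By Proposition 3.1, $S$ meets the cores independently, each with probability at most $1000Q/n$. The expected number of cores met is at least $(0.52^2\cdot0.98-o(1))Q>0.264Q$. Let $\mathcal A$ be the set of vectors meeting at least $0.26Q$ cores. Then
$$\Pr[S\notin\mathcal A]\leq e^{-cQ},\qquad |\widehat g(\x)|^2\leq(1000Q/n)^{0.26Q}\quad(\x\in\mathcal A).$$

Omit the short block and the last full block. The remaining blocks of odd index are met by $S'$ independently, and so are those of even index. In each family the expected number of blocks met is at most $(0.48^2\cdot1.005/2+o(1))Q<0.116Q$. Let $\mathcal B$ be the set of vectors meeting at most $0.25Q$ blocks in all. Since $0.24Q+2\leq0.25Q$, we get
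$$\Pr[S'\notin\mathcal B]\leq2e^{-cQ},\qquad|\mathcal B|\leq(Kn/Q)^{0.25Q}.$$

By the Cauchy-Schwarz inequality the terms in (\ref{match}) with $\x\notin\mathcal A$ or $\pi\x\notin\mathcal B$ contribute at most $Ke^{-cQ}$. The other terms contribute at most
$$|\mathcal B|^{1/2}\max_{\mathcal A}|\widehat g|\leq\big(K(Q/n)^{0.01}\big)^{Q/2}\leq e^{-Q}.$$
Since the form $Q$ is positive definite, the conclusion follows.\\

Let ${\bf 1}$ be the all-one vector and set $\mu^+=(1+\chi_{\bf 1})\mu$. This is a nonnegative measure supported on vectors of even Hamming weight. Passing to a subsequence, we assume that $\E_\mu\chi_{\bf 1}$ tends to a limit $\alpha$. By (\ref{auto}) we have $\alpha\geq0$. Let $\gamma$ be the Gaussian density on ${\bf R}^6$ with characteristic function $e^{-Q(\tau)/2}$. For functions on Euclidean space we set $\widehat G(\omega)=\int G(w)e^{-i\omega\cdot w}dw$.\\

{\bf Theorem 3.2 (local limit theorem).} {\em Let the points $X^*\in{\bf R}^6$ tend to $X^\infty$ as $r\to\infty$, and set $w(\y)=(X(\y)-X^*)/h$. If $G$ is a Schwartz function and $\widehat G$ is supported in $\{W\leq7\}$, then
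$$h^{-6}\int G(w)\,d\mu^+\longrightarrow(1+\alpha)\,\gamma(X^\infty)\int_{{\bf R}^6}G .$$
Moreover $\mu^+(|w-w_0|\leq1)\leq Kh^6$ uniformly in $w_0\in{\bf R}^6$.}\\

{\bf Proof.} Under the uniform distribution $X$ is a normalized sum of bounded, centered vectors with a finite range of dependence. Its moments therefore tend to those of $\gamma$.

Let $f$ be a fixed monomial of degree $d\geq1$ in $X$. Then $f\in V$, so $\E_\mu f=\E f$. A nonzero $\x$ with $\widehat f(\x)\neq0$ has Hamming weight at most $6d$, hence at least $n/(6d)$ distinct cyclic shifts. All shifts have the same coefficient, so $\widehat f(\x)=O(n^{-1/2})$ by the Parseval identity. For each ${\bf c}\in\C$ only one $\x\in B_r$ satisfies ${\bf c}+{\bf 1}+\x\in\C$. Hence (\ref{auto}) gives $\E_\mu[\chi_{\bf 1}f]=\alpha\E f+o(1)$. By the method of moments, for each fixed $\tau$,
$$\theta_r(\tau):=\int e^{i\tau\cdot X}d\mu^+\longrightarrow(1+\alpha)e^{-Q(\tau)/2}.$$
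Fourier inversion gives
$$h^{-6}\int G(w)\,d\mu^+=(2\pi)^{-6}\int_{W(\tau)\leq7N}\widehat G(h\tau)e^{-i\tau\cdot X^*}\theta_r(\tau)\,d\tau .$$
On the domain of integration $|\theta_r(\tau)|\leq Ke^{-c|\tau|^2}$ by Theorem 3.1. Dominated convergence gives the limit. The right side is also bounded uniformly over all translates of $G$. The last assertion follows by taking such a function $G$ which is nonnegative and at least $1$ on the unit ball.\\

The statistics $X_k$ with $k\geq8$ will be negligible. We call $\y$ {\em regular} if
\begin{equation}\label{regular}
\sum_{k=8}^r\sqrt n\,|X_k(\y)|(3\rho)^k\leq\rho^3 .
\end{equation}

{\bf Proposition 3.3.} {\em The vectors which are not regular have $\mu$-measure $O(h^7)$.}\\

{\bf Proof.} If $7k\leq r$, then $X_k^7\in V$ and $\E_\mu X_k^{14}=\E X_k^{14}$. In the expansion of $X_k^{14}$ a product of $14$ centered summands has uniform mean zero unless each index is within distance $k$ of another one. There are $O(n^7k^{14})$ such products. So $\|X_k\|_{L^{14}(\mu)}\leq Kk4^k$. If $7k>r$ we use $|X_k|\leq2\cdot4^k\sqrt n$. Thus the left side of (\ref{regular}) has $L^{14}(\mu)$-norm $O(\sqrt n\rho^8+n\rho^{12})=O(\rho^4)$. The Markov inequality gives the bound $O(\rho^{14})=O(h^7)$.

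\section{The zeros of the Lloyd function}

In this section we assume that $r$ is even throughout the sequence, or that $r$ is odd and $n\leq r^4$ throughout the sequence. In the second case $h\rho^{-2/3}=O(1)$.

For real parameters $p,s$ and a constant $M$ consider the polynomial
$$P(\zeta)=\sum_{k=1}^r\Big(nm_k+\frac1k\Big)\rho^k\zeta^k+p\zeta^2+\rho\Big(\frac{m_7\kappa}h+s\Big)\zeta^3-M\kappa\rho\zeta^5 .$$
This is the exponent in (\ref{lloyd}) at $z=\rho\zeta$, evaluated at
\begin{equation}\label{base}
X_2=hp,\qquad X_3=m_7\kappa+hs,\qquad X_5=-M,\qquad X_k=0\ \mbox{ otherwise}.
\end{equation}
Set $\zeta_0=e^{i\pi/4}$. In this section $G$ denotes an entire function with real coefficients, and $\|G\|=\max_{|\zeta|\leq2}|G(\zeta)|$. We first find a real zero of the Lloyd function at which its derivative with respect to $X_3$ also vanishes.\\

{\bf Proposition 4.1.} {\em There are a constant $M$ and parameters $p=1/h+O(1)$ and $s=O(1/h)$ such that a nonzero real multiple $\ell(G)$ of the functional $G\mapsto[\zeta^r](Ge^P)$ has the following properties, uniformly in $G$.

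1) $\ell(1)=\ell(\zeta^3)=0$.

2) $\ell(G)=\im G(\zeta_0)+o(1)\|G\|$ if $G$ is even.

3) $\ell(G)=o(1/\rho)\|G\|$ for every $G$.}\\

{\bf Proof.} Let $E$ and $D$ be the even and odd parts of $P$, and let $G_e$ and $G_o$ be those of $G$. Let $\ch=\cosh$ for even $r$ and $\ch=\sinh$ for odd $r$, and let $\ch'$ be its derivative. We apply the Cauchy formula on the unit circle and use the symmetries $\zeta\mapsto-\zeta$ and $\zeta\mapsto\overline\zeta$. With $\zeta=\zeta_0e^{ihv}$ we obtain
\begin{equation}\label{cauchy}
[\zeta^r](Ge^P)=\frac{2h}\pi\re\int_{|v|\leq\pi/(4h)}e^E\zeta^{-r}\big(G_e\ch D+G_o\ch'D\big)\,dv .
\end{equation}

{\em Step 1. The even part.} Let $1/h\leq p\leq1/h+3\pi$. All estimates below are uniform in the parameters. We have
$$E=p\zeta^2-\frac N2\zeta^4+\frac{m_6\kappa}h\zeta^6+E_1,$$
where $E_1$ does not depend on $p,s,M$. Since $n\rho^8=\kappa^2$, both $E_1$ and its derivative are bounded on the unit circle. Set $\Omega(v)=\exp(E(\zeta)-E(\zeta_0)-irhv)$. On the range of integration
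$$\log|\Omega(v)|=-\frac N2(1-\cos4hv)+O(1+|v|)\leq K-cv^2 .$$
For bounded $v$, the Taylor expansion and $r=2N$ give
$$\Omega(v)=\exp\big(-4v^2+(6m_6\kappa-2)v\big)+o(1).$$
Hence $Z=\int\Omega\,dv$ differs by $o(1)$ from a real number which is at least $\sqrt\pi/2$. The complex measure $d\nu=\Omega\,dv/Z$ has total mass $1$ and satisfies $|d\nu|\leq Ke^{-cv^2}dv$. It does not depend on $s$ or $M$. Formula (\ref{cauchy}) becomes
\begin{equation}\label{saddle}
[\zeta^r](Ge^P)=\re\Big(I\int(G_e\ch D+G_o\ch'D)\,d\nu\Big),\qquad I=\frac{2h}\pi e^{E(\zeta_0)}\zeta_0^{-r}Z .
\end{equation}
Since $\zeta_0^2=i$, we have $\arg I=p+\vartheta+o(1)$, where $\vartheta$ is independent of $p$ and $s$.

{\em Step 2. The odd part.} Since $m_3=m_5=0$, we have $D=\rho\zeta^3(s+J)$, where
\begin{align*}
J&=\zeta^{-2}-M\kappa\zeta^2+m_7\kappa\frac{1+\zeta^4}h+O(\rho^2+\kappa^2)\\
&=\zeta^{-2}-M\kappa\zeta^2+O\big(\kappa(1+|v|)\big).
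\end{align*}
The implied constants do not depend on $M$. Therefore
$$J_0:=\int J\,d\nu=-i(1+M\kappa)+O(\kappa)+o(1).$$
Fix $M$ so large that $\im J_0\leq-1/2$ for large $r$. Then $|J_0|\leq M'$ for a constant $M'$. Set
$$F_0=\int\ch D\,d\nu,\qquad F_1=\int\zeta^3\ch'D\,d\nu .$$
The Gaussian bound on $\nu$ allows us to integrate the Taylor remainders below.

If $r$ is even, let $|s|\leq M'+1$. Then $D=O(\rho(1+|v|))$, and
$$F_0=1+o(1),\qquad F_1=\rho\big(-i(s+J_0)+o(1)\big).$$
So $\im(F_1/F_0)=-\rho(s+\re J_0+o(1))$. This is positive at the left end of the range of $s$ and negative at the right end.

If $r$ is odd, let $s=\sigma\rho^{-2/3}$ with $1\leq\sigma^3\leq3M'+3$. Then $s=O(1/h)$, $s\to\infty$ and $\rho^2s^3=\sigma^3$. Set $Z_3=\int\zeta^3d\nu=\zeta_0^3+o(1)$. Expanding $\sinh$ to the third order and $\cosh$ to the second order gives
$$F_0=\rho Z_3\Big(s+J_0-\frac{i\sigma^3}6+o(1)\Big),\qquad F_1=Z_3\Big(1-\frac{i\sigma^3/2+o(1)}s\Big).$$
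So $\im(F_0/F_1)=\rho(\im J_0+\sigma^3/3+o(1))$. Again $\im(F_1/F_0)$ is positive at the left end of the range of $s$ and negative at the right end.

{\em Step 3. The choice of $p$ and $s$.} In both cases $\arg F_0$ is constant up to $o(1)$. So there is $p_0\in[1/h,1/h+2\pi]$ such that $\re(IF_0)$ is positive at $p=p_0$ and negative at $p=p_0+\pi$, for all $s$ in its range. The Poincar\'e-Miranda theorem, the intermediate value theorem for a rectangle, gives a point $(p,s)$ with
$$\re(IF_0)=0,\qquad\im(F_1/F_0)=0 .$$
At this point $IF_0$ is nonzero and purely imaginary. Thus (\ref{saddle}) is a nonzero real multiple of
$$\ell(G)=\im\int\Big(G_e\frac{\ch D}{F_0}+G_o\frac{\ch'D}{F_0}\Big)d\nu .$$
Property 1) is now clear. In both cases $\ch D/F_0-1$ tends to zero in $L^1(|\nu|)$. Together with $|G(\zeta)-G(\zeta_0)|\leq Kh|v|\,\|G\|$ this gives 2). The $L^1(|\nu|)$-norm of $\ch'D/F_0$ is $O(\rho)$ for even $r$ and $O(1/(\rho s))$ for odd $r$. This gives 3).\\

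{\bf Theorem 4.1.} {\em Assume that $r$ is even, or that $r$ is odd and $n\leq r^4$. There are a bounded sequence of points $X^*\in{\bf R}^6$ and numbers $x^*\in\frac74+2{\bf Z}$ with the following property. Fix $R>0$. Let $\y$ be regular, let $L(\y)=0$, and suppose that $w=(w_2,\ldots,w_7)=(X(\y)-X^*)/h$ satisfies $|w|\leq R$. Then $\sin w_2=o(1)$. If in addition $|w_2|\leq1$, then
$$wt(\y)=x^*-\frac{w_3^2}4+o(1).$$
Both estimates are uniform in $\y$.}\\

{\bf Proof.} Take $P=\sum P_k\zeta^k$ from Proposition 4.1. For $0\leq\eta\leq3/\sqrt n$ set $\rho_1=(1+\eta)\rho$, and define $X^*$ and $x^*$ by
$$\Big(nm_k+\frac1k+\sqrt nX_k^*\Big)\rho_1^k=P_k\quad(2\leq k\leq7),\qquad x^*=\frac{n-\sqrt nX_2^*}2 .$$
For $\eta=0$ the point $X^*$ is given by (\ref{base}) and is bounded. Since $P_k\rho^{-k}=O(n)$, it remains bounded for all these $\eta$. Since $P_2\rho^{-2}=(1+o(1))\sqrt n$, the number $x^*$ runs through an interval of length $3+o(1)$. We fix $\eta$ such that $x^*\in\frac74+2{\bf Z}$.

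Substituting $z=\rho_1\zeta$ in (\ref{lloyd}) gives $\rho_1^rL(\y)=[\zeta^r]e^{P+\Delta}$, where
$$\Delta=\sum_{k=2}^7\frac{\rho_1^k}{\rho^2}w_k\zeta^k+\eta\rho\zeta+\sum_{k=8}^r\Big(\big(nm_k+\tfrac1k\big)(\rho_1^k-\rho^k)+\sqrt nX_k\rho_1^k\Big)\zeta^k .$$
We have $\eta\rho=O(\rho^3)$. The terms containing $\rho_1^k-\rho^k$ have total norm $O(\sqrt n\rho^8)=O(\rho^4)$. The terms containing $X_k$, $k\geq8$, have total norm at most $\rho^3$ by (\ref{regular}). With $a_k=(1+\eta)^kw_k$ we obtain
$$e^\Delta=e^{a_2\zeta^2}\Big(1+\rho a_3\zeta^3+\rho^2\big(\tfrac12a_3^2\zeta^6+a_4\zeta^4\big)\Big)+G_1,\qquad\|G_1\|=O(\rho^3).$$
Proposition 4.1 gives $\ell(G_1)=o(\rho^2)$ and
\begin{align*}
\ell(e^{a_2\zeta^2})&=\ell(e^{a_2\zeta^2}-1)=\sin a_2+o(|a_2|),\\
\rho\,\ell(\zeta^3e^{a_2\zeta^2})&=\rho\,\ell\big(\zeta^3(e^{a_2\zeta^2}-1)\big)=o(|a_2|),\\
\ell(\zeta^6e^{a_2\zeta^2})&=-\cos a_2+o(1),\\
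\ell(\zeta^4e^{a_2\zeta^2})&=-\sin a_2+o(1).
\end{align*}
Since $\ell(e^\Delta)=0$, it follows that
$$\sin a_2-\tfrac12\rho^2a_3^2\cos a_2=o(|a_2|+\rho^2).$$
In particular $\sin w_2=o(1)$. If $|w_2|\leq1$, then $|\sin a_2|\geq|a_2|/2$. The equation then gives first $a_2=O(\rho^2)$ and next $w_2=\rho^2(w_3^2/2+o(1))$. By (\ref{weight}) we have $wt(\y)=x^*-w_2/(2\rho^2)$, and the conclusion follows.

\section{Perfect binary symbol-pair codes}

{\bf Theorem 5.1.} {\em For sufficiently large $r$ there is no $r$-tiling of $\F_2^n$ with $r$ even, and none with $r$ odd and $n\leq r^4$.}\\

{\bf Proof.} Otherwise there is a sequence of tilings as in Section 4. Take $X^*$ from Theorem 4.1, and pass to a subsequence along which $X^*$ and $\E_\mu\chi_{\bf 1}$ converge.

The first Dirichlet eigenvalue of an interval of length $5/4$ is $(4\pi/5)^2<7$. So there is a smooth, real, even function $\widehat\psi$ supported in $[-5/8,5/8]$ with $\int|\widehat\psi'|^2<7\int|\widehat\psi|^2$. Its inverse Fourier transform $\psi$ is real and satisfies $\int(7-t^2)\psi(t)^2dt>0$. For a small $\delta>0$ let $\beta\geq0$ be a Schwartz function with $\beta(0)=1$ and with $\widehat\beta$ supported in $[-\delta,\delta]$. The Parseval identity gives $\int\beta(t)\frac{\sin t}t\,dt=\pi$. Set
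$$G(w)=\frac{\sin w_2}{w_2}\,\beta(w_2)\,(7-w_3^2)\,\psi(w_3)^2\prod_{k=4}^7\beta(w_k).$$
Then $\int G>0$. On the support of $\widehat G$ we have $|\omega_2|\leq1+\delta$, $|\omega_3|\leq5/4$ and $|\omega_k|\leq\delta$ for $k\geq4$. By (\ref{W}), $W\leq2+75/16+O(\delta)<7$ there if $\delta$ is small. Theorem 3.2 shows that $h^{-6}\int G(w)\,d\mu^+$ has a positive limit.

On the other hand, $G\leq0$ on the set
$$\mathcal Z=\{w:w_2\in\pi{\bf Z}\setminus\{0\}\}\cup\{w:w_2=0,\ w_3^2\geq7\}.$$
Fix $R>1$, and let $\y$ be regular with $\mu^+(\y)>0$ and $|w(\y)|\leq R$. Then $\y\neq{\bf 0}$, since $X_2({\bf 0})=\sqrt n$. Hence $L(\y)=0$ and Theorem 4.1 applies. The weight of $\y$ is even. So if $|w_2|\leq1$, the nonnegative number $w_3^2/4$ is within $o(1)$ of $\frac74+2{\bf Z}$, which forces $w_3^2\geq7-o(1)$. In every case $w(\y)$ is within $o(1)$ of $\mathcal Z$, and $G(w(\y))\leq o(1)$.

By the last assertion of Theorem 3.2, these vectors contribute at most $o(1)$ to $h^{-6}\int G(w)\,d\mu^+$. By the same assertion and the decay of $G$, the vectors with $|w|>R$ contribute $O(1/R)$. By Proposition 3.3 the vectors which are not regular contribute $O(h)$. Letting first $r$ and then $R$ tend to infinity, we find that the limit is at most zero. This is a contradiction.\\

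{\bf Theorem 5.2.} {\em For sufficiently large odd $r$ there is no $r$-tiling of $\F_2^n$ with $n>r^4$.}\\

{\bf Proof.} Suppose that there is a sequence of such tilings with $r=2t+1\to\infty$. Consider the orthonormal Krawtchouk functions
$$p_j=\binom nj^{-1/2}\sum_{wt(\x)=j}\chi_{\x}.$$
Let $\xi$ be a standard Gaussian variable. We claim that for each fixed polynomial $f$, uniformly in $j\leq t$,
\begin{equation}\label{indep}
\E[f(X_3)p_j^2]\longrightarrow\E f(\xi).
\end{equation}
To see this, expand $X_3^m$ as $n^{-m/2}$ times a sum over $m$-tuples of indices. Suppose that the indices occurring an odd number of times form $a$ cyclic runs. The corresponding term is a character $\chi_{\x}$ with $wt(\x)=2a$, and there are $O(n^{(m+a)/2})$ such tuples. The number $\E[\chi_{\x}p_j^2]$ is the probability that a random $j$-set meets $\x$ in exactly $a$ points, which is $O((r/n)^a)$. So the tuples with $a\geq1$ contribute $O(r/\sqrt n)$. Those with $a=0$ contribute $\E X_3^m$, which tends to $\E\xi^m$. This proves (\ref{indep}).

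A vector in $B_r$ with $k$ runs of ones has Hamming weight at most $r-k$. It is determined by the starting points and the lengths of its runs. Hence
$$|B_r|\leq\sum_{k\leq t}\binom nk\binom{r-k}k\leq\binom nt\Big(t+1+\sum_{j\geq1}\Big(\frac rn\Big)^jr^{2j+1}\Big)\leq(1+o(1))\,n\binom n{t-1}.$$
By Proposition 2.2, $\mu_1=p_{t-1}^2\mu$ is a probability distribution, and
$$\mu_1({\bf 0})=\binom n{t-1}\Big/|B_r|\geq\frac{1-o(1)}n .$$
Since $X_3p_{t-1}\in V$, (\ref{indep}) gives $\int X_3^2\,d\mu_1\to1$. But $X_3({\bf 0})^2=n$. So $\mu_1({\bf 0})\to0$, and the nonzero vectors contribute $o(1)$ to this integral. Thus $X_3\to0$ in probability under $\mu_1$.

Set $Y=X_2/\sqrt t$. The Krawtchouk recurrence is
$$Yp_j=a_{j+1}p_{j+1}+a_jp_{j-1},\qquad a_j=\sqrt{j(n-j+1)/(nt)},$$
and $a_{t-j}\to1$ for fixed $j$. As $Yp_{t-1}\in V$, we get $\int Y^2d\mu_1\to2$. Hence $\mu_1(Y^2\leq3)\geq1/3-o(1)$. For $Y^2\leq3$ write $Y=2\cos\theta$, so that $|\sin\theta|\geq1/2$. The entries of all powers of $\left(\begin{smallmatrix}Y&-1\\1&0\end{smallmatrix}\right)$ have the form $\pm\sin k\theta/\sin\theta$ and are at most $2$ in absolute value. So for each fixed $j\geq1$ and large $r$ the recurrence gives
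$$p_{t-1}^2\leq9\,(p_{t-j}^2+p_{t-j-1}^2)\qquad\mbox{whenever }Y^2\leq3 .$$

Let $f$ be a real polynomial of degree at most $m$ with $f(0)=1$, and take $j=2m+1$. Then $f(X_3)p_{t-j}$ and $f(X_3)p_{t-j-1}$ belong to $V$. Proposition 2.2 and (\ref{indep}) give
$$\frac13\leq\liminf\int_{Y^2\leq3}f(X_3)^2d\mu_1\leq18\,\E f(\xi)^2 .$$
Expansion in Hermite polynomials shows that the minimum of $\E f(\xi)^2$ over these $f$ is $\big(\sum_{2k\leq m}\binom{2k}k4^{-k}\big)^{-1}$. This tends to zero as $m\to\infty$, which is a contradiction.\\

For bounded radii we use the following theorem of Siegel \cite{Siegel}. If $f\in{\bf Z}[x]$ has at least two distinct complex roots, then the greatest prime factor of $f(n)$ tends to infinity with $n$.\\

{\bf Theorem 5.3.} {\em There are only finitely many pairs $(n,r)$ with $3\leq r<n$ for which $\F_2^n$ has an $r$-tiling.}\\

{\bf Proof.} By Theorems 5.1 and 5.2 the radius is bounded. So we fix $r\geq3$ and set $t=\lfloor r/2\rfloor$. For a tiling, $|B_r|$ is a power of $2$. Taking $\y={\bf 0}$ in (\ref{lloyd}) gives
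$$|B_r|=f_r(n):=[z^r]\frac{\exp\big(n(z^2+z^3+\cdots)\big)}{1-z},$$
where the omitted terms have degree at least $4$ and do not depend on $n$. Thus $f_r$ is a rational polynomial of degree $t$ with $f_r(0)=1$. Its leading coefficient is $1/t!$ for even $r$ and $(t+1)/t!$ for odd $r$. For $r=3$ we get $2n+1$, which is not a power of $2$.

Let $t\geq2$. If $f_r$ had only one distinct root, then $f_r(n)=(1+an)^t$ with $a$ rational. The $2$-adic valuation of the leading coefficient would be a multiple of $t$. However, the valuation of $t!$ lies in $[1,t-1]$. The same holds for $t!/(t+1)$ if $t$ is even. It also holds if $t\geq5$ is odd, since $2$, $(t+1)/2$ and $t-1$ are then distinct factors of $t!$. For $t=3$ the valuation of $t!/(t+1)$ is $-1$. So $f_r$ has at least two distinct roots. The theorem of Siegel, applied to an integral multiple of $f_r$, shows that $f_r(n)$ is a power of $2$ for only finitely many $n$.\\

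{\bf Corollary 5.1.} {\em With at most finitely many exceptions, a nontrivial binary code is a perfect symbol-pair code if and only if it is a perfect single-error-correcting code in the Hamming metric and no two of its codewords differ in exactly three cyclically consecutive positions. These codes have pair-distance $5$. In particular, only finitely many perfect binary symbol-pair codes have pair-distance at least $7$.}\\

{\bf Proof.} Let $\C$ be nontrivial and perfect, and set $r=R_2(\C)$. Since $B_1=\{{\bf 0}\}$, we have $r\geq2$. By Theorem 5.3, $r=2$ with finitely many exceptions. The ball $B_2$ is the Hamming ball of radius $1$. So in this case $\C$ is a perfect single-error-correcting code, and $d_2(\C)\geq5$ excludes differences consisting of three consecutive ones.

Conversely, a code as in the statement has length at least $7$, $R_2(\C)=2$ and $d_2(\C)\geq5$. Change two adjacent coordinates of a codeword. The resulting vector is at Hamming distance $1$ from another codeword. Hence $d_2(\C)=5$, and $\C$ is perfect in the pair metric.

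\section{Conclusion}

We have proved that pair-metric balls of radius $r$, with $3\leq r<n$, tile $\F_2^n$ in only finitely many cases. This answers the binary symbol-pair case of the classification problem in \cite{Chen} up to a finite set of codes. We have not computed a bound on the radius of an exception, and it remains open whether the exceptional set is empty. The binary alphabet is essential in Theorem 3.2, where the parity of the Hamming weight is a character. Integrality of $wt(\y)$ alone would leave a gap of half-width at most $2$ in the variable $w_3$, which is too narrow for the argument of Theorem 5.1. The corresponding problems for $q>2$ and for $b$-symbol metrics with $b\geq3$ are not settled here.

\end{document}
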